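\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\Wa}{\mathcal W_\alpha}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}{Assumption}

\title{Stochastic moments dynamics: sharp well-posedness, optimal propagation of chaos and removal of the explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic moments dynamics of Germain and Monmarché perturbs a Wasserstein gradient flow by a common noise which drives finitely many moments. For polynomial observables of degree $m\geq3$, we prove strong well-posedness up to explosion under a confinement of order $q>2m-2$, instead of $q>3m-4$, and we show that for $q\leq 2m-2$ there may be no solution at all. For granular media, the particle system converges at the optimal rate $N^{-1/2}$. We then give an explicit correction, active only near the singularities and leaving the equation of the moments unchanged, with which the process lives as long as its moments remain admissible. For the double well with a control on the mean and the variance, no correction is needed: the process is global if and only if the Bessel dimension of the control is at least $2$.
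\end{abstract}

\section{Introduction}

\subsection{Motivation}

A gradient descent on a non-convex landscape stays in the first basin it meets, and the usual remedy is noise. The same problem arises for Wasserstein gradient flows such as the granular media equation
\[
\partial_t\mu_t=D\Delta\mu_t+\dv\big(\mu_t(\na U+\na\Phi*\mu_t)\big).
\]
Germain and Monmarché \cite{GM} proposed a noise which acts through observables $f=(f_1,\dots,f_p):\R^d\to\R^p$. It is built so that, on its own, it makes $Z_t=\mu_t(f)$ solve a chosen equation
\begin{equation}\label{eq:Z}
\dd Z_t=a(Z_t)\dd t+s(Z_t)\dd W^0_t .
\end{equation}
With $\na f\in\R^{d\times p}$ and the Gram matrix $G(\mu)=\mu(\na f^T\na f)$, set $\sigma_\mu=\na f\,S_\mu$ and $b_\mu=\na f\,A_\mu$, where
\[
S_\mu=G(\mu)^{-1}s(\mu(f)),\qquad
A_\mu=G(\mu)^{-1}\Big[a(\mu(f))-\tfrac12\mu\big(\sigma_\mu\sigma_\mu^T:\na^2f\big)\Big].
\]
The \emph{stochastic moments dynamics} (SMD) is the equation
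\begin{equation}\label{eq:SMD}
\dd X_t=(\tilde b_{\mu_t}+b_{\mu_t})(X_t)\dd t+\tilde\sigma_{\mu_t}(X_t)\dd W_t+\sigma_{\mu_t}(X_t)\dd W_t^0,
\qquad \mu_t=\mathcal L(X_t\,|\,W^0).
\end{equation}
The granular media case is
\begin{equation}\label{eq:gran}
\tilde b_\mu=-\na U-\na\Phi*\mu,\qquad \tilde\sigma=\sqrt{2D}\,I_d,\qquad D\geq0 .
\end{equation}

The main results of \cite{GM} state that \eqref{eq:SMD} is strongly well posed up to an explosion time $\tau$ (Proposition~14 there) and that the particle system converges in probability before $\tau$, without a rate (Proposition~17). We improve them in four ways.
\begin{enumerate}
\item \emph{The sharp confinement.} Suppose that $\na f$ grows like $|x|^\beta$ with $\beta>1$, and $U$ like $|x|^q$. We prove well-posedness for $q>2\beta$, with no convexity (Theorem~\ref{thm:wp}). For polynomials of degree $m$ this reads $q>2m-2$, while the confined case of \cite{GM} requires $q>3m-4$. Our threshold cannot be lowered. The counterexamples (Proposition~\ref{prop:sharp}) also show that \cite[Proposition~14]{GM} does not hold in the generality in which it is stated, and we do not use it.
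\item \emph{The optimal rate.} The particle system converges at rate $N^{-1/2}$, and after localization its probability of exploding too early decays faster than any power of $N$ (Theorem~\ref{thm:poc}).
\item \emph{The optimal lifetime.} The SMD may explode even when every value of $Z_t$ is admissible (Proposition~\ref{prop:saddle}). We give a correction which suppresses all such explosions without changing the equation of the moments (Theorem~\ref{thm:life}). It applies to every polynomial $f$ with $1,f_1,\dots,f_p$ linearly independent. By comparison, the regularization of \cite[Section~5.2]{GM} changes the equation of the moments, and is restricted to quadratic or bounded observables.
\item \emph{Global existence for the double well.} For the control on the mean and the variance, non-explosion is proved in \cite{GM} without the gradient part and for a Bessel dimension $\delta>2$. With the gradient part it is only observed numerically. We prove that the full, uncorrected dynamics is global if and only if $\delta\geq2$ (Theorem~\ref{thm:dw}).
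\end{enumerate}

The general results known to us do not cover \eqref{eq:SMD}, whose common noise coefficient is a superlinear function of $x$ times a singular function of $\mu$. Superlinear equations with common noise are treated in \cite{KNRS}, under a monotonicity condition where the dependence on $\mu$ is Lipschitz uniformly in $x$. Without common noise, superlinear dependence on the measure is studied in \cite{SNKR}, with sharp rates, and in \cite{LGGY}. Maximal weak solutions are constructed in \cite{HLS}, again without common noise. Uniqueness is proved there when the Lipschitz constant in $x$ depends only on the measure, or for a factorized drift and a diffusion coefficient independent of the law.

Several ingredients come from earlier work. We use a transport cost whose polynomial weight is dissipated fast enough to absorb the lack of monotonicity, an idea used for the Landau equation by Fournier and Heydecker \cite{FH}. The coupling is that of Sznitman \cite{Sz}, and freezing the measure on a time grid is a standard device, used for instance in \cite{LGGY}. Moment-preserving Langevin dynamics appear in \cite{ENS,As,MGD}. The closest work is that of Lempereur et al.\ \cite{MGD}, who use an entropy bound to keep such a dynamics regular and prove existence for bounded $\mathcal C^4$ observables and constant moments. Here the moments are diffusions, the observables are unbounded, and the speed of the Langevin term is adapted to the state.

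\subsection{Derivation of the correction}\label{sec:deriv}

Let $\mathcal O$ be the interior of the convex hull of $f(\R^d)$. If $\mu(f)\notin\mathcal O$, there is $\theta\neq0$ such that $\theta\cdot f\leq\theta\cdot\mu(f)$ everywhere. Then $\mu$ is carried by the maximizers of $\theta\cdot f$, so $G(\mu)\theta=0$. Hence
\begin{equation}\label{eq:inO}
\det G(\mu)>0\quad\Longrightarrow\quad\mu(f)\in\mathcal O .
\end{equation}
The best possible lifetime is therefore the exit time of $Z$ from $\mathcal O$, or from the domain of $a$ and $s$. The converse of \eqref{eq:inO} is false, since $\mu$ may concentrate on other critical points of $\theta\cdot f$. To prevent this, we spread the measure without moving its moments. Given a potential $V$, set
\begin{equation}\label{eq:u}
\lambda_\mu=G(\mu)^{-1}\mu(\na f^T\na V-\Delta f),\qquad u_\mu=\na f\,\lambda_\mu-\na V .
\end{equation}
By construction,
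\begin{equation}\label{eq:vertical}
\mu(\na f^Tu_\mu+\Delta f)=0 .
\end{equation}
Thus adding $\kappa(\mu)(u_\mu\cdot\na+\Delta)$ to the generator adds nothing to $\dd\mu_t(f)$, whatever the speed $\kappa\geq0$. This term dissipates entropy, and we will choose $\kappa$ so that it outweighs the entropy produced by the common noise.

\subsection{Overview of the work}

Section~\ref{sec:frame} fixes the notion of solution. Well-posedness and propagation of chaos are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:explosion} treats the corrected process and Section~\ref{sec:examples} two examples. Three technical lemmas are proved in the appendix.

\subsection{General notations}

We write $\jp x=(1+|x|^2)^{1/2}$, $Q=Q(x,y)=\jp x\vee\jp y$ and $m_r(\mu)=\mu(\jp\cdot^r)\geq1$. The Wasserstein space of order $r$ on $\R^d$ is $(\mathcal P_r,\mathcal W_r)$. A map $\varphi$ is \emph{of order} $k\geq1$ if
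\[
|\varphi(x)-\varphi(y)|\leq CQ^{k-1}|x-y|\qquad\text{for all }x,y .
\]
In that case $|\varphi|\leq C\jp\cdot^k$, and by Hölder's inequality $\mu\mapsto\mu(\varphi)$ is Lipschitz on bounded subsets of $\mathcal P_r$ for $r\geq k$. Constants $c,C>0$ may change from line to line.

\section{Conditional McKean--Vlasov equations}\label{sec:frame}

We work on a product space $\Omega^0\times\Omega^1$. The first factor carries the Brownian motion $W^0$ with its augmented filtration. The second carries an initial condition $X_0$ of law $\mu_0$, an independent Brownian motion $W$, and independent copies $(X_0^i,W^i)_{i\geq1}$ of this pair. Integration over $\Omega^1$ is denoted by $\E^1$. A process or a stopping time is \emph{common} if it is adapted to $W^0$.

Let $X$ be continuous and adapted, with $\E\sup_{t\leq T}|X_t|^r<\infty$ for all $r,T$. Its conditional laws $\mu_t$ have a common version which is continuous in every $\mathcal P_r$ \cite[Section~2.1.3]{CD}. If $\zeta$ is a common stopping time, the conditional law of $X_{t\wedge\zeta}$ is $\mu_{t\wedge\zeta}$. For square integrable integrands, $\E^1$ commutes with integrals in $\dd t$ and $\dd W^0$ and annihilates integrals in $\dd W$ (see \cite[Lemma~A.5]{HSS}). So if $X$ solves \eqref{eq:SMD}, with generator $L_\mu$, then
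\begin{equation}\label{eq:ito}
\dd\mu_t(\varphi)=\mu_t(L_{\mu_t}\varphi)\dd t+\mu_t(\na\varphi^T\sigma_{\mu_t})\dd W^0_t
\end{equation}
for every $\varphi\in\mathcal C^2$ whose derivatives grow polynomially.

The exponent $\alpha$ and the set $\Lambda\subset\mathcal P_\alpha$ on which the coefficients are defined are specified in the next section.

\begin{defi}
Let $\zeta$ be a bounded common stopping time. A \emph{solution up to $\zeta$} is a continuous adapted process $X$, stopped at $\zeta$, whose conditional laws form a common, $\Wa$-continuous, $\Lambda$-valued process, and which satisfies \eqref{eq:SMD} on $[0,\zeta]$.
\end{defi}

\section{Well-posedness and particle approximation}\label{sec:main}

\begin{assu}\label{A1}
The map $f$ is $\mathcal C^2$, $\na f$ is of order $\beta\geq1$ and $\na^2f$ is of finite order. The maps $a,s$ are locally Lipschitz on an open set $\mathcal U\subset\R^p$.
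\end{assu}

Let $g$ be the vector made of $\jp\cdot^\alpha$, of $f$, and of all products of the form $\partial f\,\partial f$ and $\partial f\,\partial f\,\partial^2f$. We fix $\alpha\geq2$ such that $g$ is of order $\alpha$. For polynomials of degree $m\geq2$ we can take $\beta=m-1$ and $\alpha=3m-4$. All the observables of \cite{GM} satisfy Assumption~\ref{A1}, with the exponent $\alpha$ used there. Set
\[
\Theta(\mu)=m_\alpha(\mu)+\tr G(\mu)^{-1}+\frac1{\operatorname{dist}(\mu(f),\mathcal U^c)},\qquad
\Lambda=\{\Theta<\infty\},\qquad \Lambda_M=\{\Theta\leq M\},
\]
with $\Theta=\infty$ when $G$ is singular. Throughout, \emph{$\mu_0\in\Lambda$ has finite moments of all orders}, as in \cite{GM}, and $M>\Theta(\mu_0)$.

The quantities $\Theta(\mu),S_\mu,A_\mu$ are locally Lipschitz functions of $\mu(g)$ on an open set, in which $\{\mu(g):\mu\in\Lambda_M\}$ is relatively compact. In particular there is $\delta_M>0$ such that
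\begin{equation}\label{eq:gap}
\mu\in\Lambda_M,\quad \mu'\notin\Lambda_{M+1}\quad\Longrightarrow\quad|\mu(g)-\mu'(g)|\wedge\Wa(\mu,\mu')\geq\delta_M .
\end{equation}

\begin{assu}\label{A2}
There are $k\geq0$ and $q\geq2$, with
\begin{equation}\label{eq:threshold}
q>2\beta\quad\text{or}\quad\beta=1,
\end{equation}
and for each $M$ there are $c_M,C_M>0$, such that for $\mu,\mu'\in\Lambda_M$ and $x,y\in\R^d$,
\begin{align*}
x\cdot\tilde b_\mu(x)&\leq-c_M\jp x^q+C_M\jp x^2,\\
(x-y)\cdot(\tilde b_\mu(x)-\tilde b_\mu(y))&\leq C_MQ^{q-2}|x-y|^2,\\
|\tilde\sigma_\mu(x)-\tilde\sigma_\mu(y)|&\leq C_MQ^{\beta-1}|x-y|,\\
|\tilde b_\mu(x)-\tilde b_{\mu'}(y)|+|\tilde\sigma_\mu(x)-\tilde\sigma_{\mu'}(y)|&\leq C_MQ^k\big(|x-y|+\Wa(\mu,\mu')\big).
\end{align*}
\end{assu}

When $\beta=1$ and $q=2$, no confinement is imposed. The next assumption is used only for the rate.

\begin{assu}\label{A3}
There is a vector-valued Borel kernel $K$, with $|K(x,y)|\leq C\jp x^k\jp y^\alpha$, such that for $\mu,\mu'\in\Lambda_M$,
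\[
|\tilde b_\mu(x)-\tilde b_{\mu'}(x)|+|\tilde\sigma_\mu(x)-\tilde\sigma_{\mu'}(x)|\leq C_M\big|(\mu-\mu')(K(x,\cdot))\big| .
\]
\end{assu}

For granular media, both follow from a condition on the potentials.

\begin{assu}\label{A4}
The potentials $U,\Phi$ are $\mathcal C^2$, with Hessians of finite order. For some $q\geq2$ satisfying \eqref{eq:threshold}, and with $\ell=0$ or $0<\ell<q-2$,
\[
x\cdot\na U(x)\geq c\jp x^q-C\jp x^2,\qquad|\na^2U(x)|\leq C\jp x^{q-2},\qquad|\na^2\Phi(x)|\leq C\jp x^\ell .
\]
\end{assu}

Indeed, take $\alpha\geq\ell+1$. Then $\na\Phi*\mu$ is of order $\ell+1$ uniformly in $\mu\in\Lambda_M$, and Hölder's inequality gives $|\na\Phi*(\mu-\mu')(x)|\leq C_M\jp x^\ell\Wa(\mu,\mu')$. So \eqref{eq:gran} satisfies Assumption~\ref{A2}, and it satisfies Assumption~\ref{A3} with $K(x,y)=\na\Phi(x-y)$.

\begin{thm}[Well-posedness]\label{thm:wp}
Under Assumptions~\ref{A1} and~\ref{A2}, there are a common stopping time $\tau>0$ and a process $(X_t)_{t<\tau}$, adapted to $(X_0,W,W^0)$, with the following properties.
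\begin{enumerate}
\item[(i)] The times $\tau_M=\inf\{t:\Theta(\mu_t)\geq M\}$ increase to $\tau$. For all $T,M$, the stopped process is a solution up to $T\wedge\tau_M$, and $\sup_{t\leq T\wedge\tau_M}|X_t|$ has finite moments of all orders.
\item[(ii)] If $X'$ is a solution up to $\zeta$ started from $X_0$, then almost surely $\zeta<\tau$ and $X'=X$ on $[0,\zeta]$.
\end{enumerate}
\end{thm}

Let $\bar X^i$ be this solution for the data $(X_0^i,W^i,W^0)$. The particle system $(X^{i,N})_{i\leq N}$ has the same data, with $\mu_t$ replaced by $\pi_t^N=\frac1N\sum_i\delta_{X_t^{i,N}}$. Its coefficients are locally Lipschitz on the open set where $\pi^N\in\Lambda$, so it has a unique maximal solution there. We denote its lifetime by $\tau^N$, with $\tau^N=0$ if $\pi_0^N\notin\Lambda$.

\begin{thm}[Propagation of chaos]\label{thm:poc}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $T,\varepsilon>0$.
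\begin{enumerate}
\item[(i)] As $N\to\infty$,
\[
\PP(\tau^N\leq T<\tau)+\PP\Big(\tau^N\wedge\tau>T,\ \sup_{t\leq T}\Wa(\pi^N_t,\mu_t)\geq\varepsilon\Big)\longrightarrow0 .
\]
\item[(ii)] Let Assumption~\ref{A3} hold as well. There is a common stopping time $\rho\leq T$, with $\rho<\tau$ and $\PP(\rho<T<\tau)\leq\varepsilon$, such that for every $\varphi$ of finite order and every $n\geq1$,
\[
\PP(\tau^N\leq\rho)+\E\big[\mathbf 1_{\tau^N>\rho}\,(1\wedge\mathcal E_N)^n\big]\leq CN^{-n/2},
\]
where $C$ does not depend on $N$ and
\[
\mathcal E_N=\sup_{t\leq\rho}\Big(|X^{1,N}_t-\bar X^1_t|+|\pi_t^N(\varphi)-\mu_t(\varphi)|\Big).
\]
\end{enumerate}
\end{thm}

The rate is optimal, by the central limit theorem at time $0$. By a union bound and the Borel--Cantelli lemma, (ii) also gives two almost sure statements. First, $\liminf_N\tau^N\geq\tau$. Second, on $\{\tau>T\}$,
\[
\max_{i\leq N}\sup_{t\leq T}|X_t^{i,N}-\bar X^i_t|=o(N^{-\theta})\qquad\text{for every }\theta<\tfrac12 .
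\]

\begin{prop}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(i)] Let $d\geq3$, $m\geq3$ and $2\leq q\leq2m-2$. Consider \eqref{eq:gran} with $U=\jp\cdot^q$, $\Phi=0$ and any $D\geq0$, and let $\mu_0$ be standard Gaussian. There are a polynomial $f$ of degree $m$ and a constant invertible $s$ such that, with $a=0$, a solution up to $\zeta$ exists only if $\zeta=0$ almost surely.
\item[(ii)] If $\tilde b$ is only locally Lipschitz in $(x,\mu)$, uniqueness may fail, even for a linear $f$ and for a drift $\tilde b$ which is bounded, or coercive with polynomial growth.
\end{enumerate}
\end{prop}

The example in (i) with $q=2$ and the examples in (ii) satisfy the hypotheses of \cite[Proposition~14]{GM}. The argument given there truncates the coefficients in $x$ and identifies two truncations until the particle leaves a ball. This step fails because $\mu_t$ also depends on the particles outside the ball.

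Our proofs have three steps.
\begin{enumerate}
\item We truncate the coefficients in the measure variable only.
\item We compare two particles with the cost $|x-y|^n(\jp x^r+\jp y^r)$. For large $r$, the dissipation of the weight absorbs all the superlinear terms.
\item The resulting Gronwall constant is a higher conditional moment, which we control by a second stopping time.
\end{enumerate}

\section{Proofs of Section~\ref{sec:main}}\label{sec:proofs}

Fix $M$ and $T$. Let $\chi(\mu)=1\wedge(M+2-\Theta(\mu))_+$, which equals $1$ on $\Lambda_{M+1}$. For $\mu\in\mathcal P_\alpha$ set
\[
B_\mu=\chi(\mu)^2(\tilde b_\mu+b_\mu),\qquad\Sigma_\mu=\chi(\mu)(\tilde\sigma_\mu,\sigma_\mu),
\]
both being zero outside $\Lambda_{M+2}$. The corresponding generator is $\chi^2L_\mu$. Let
\[
\Xi(y,\mu,\mu')=|B_\mu(y)-B_{\mu'}(y)|+|\Sigma_\mu(y)-\Sigma_{\mu'}(y)| .
\]

\begin{lem}\label{lem:trunc}
After increasing $k$, we have for all $\mu,\mu'\in\mathcal P_\alpha$ that $|B_\mu(x)|+|\Sigma_\mu(x)|\leq C\jp x^k$ and
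\[
|B_\mu(x)-B_{\mu'}(y)|+|\Sigma_\mu(x)-\Sigma_{\mu'}(y)|\leq CQ^k\big(|x-y|+1\wedge\Wa(\mu,\mu')\big).
\]
Under Assumption~\ref{A3}, $\Xi(y,\mu,\mu')\leq C|(\mu-\mu')(K'(y,\cdot))|$ for a kernel $K'$ of polynomial growth.
\end{lem}

The proof is in Appendix~\ref{app:trunc}. For $\mu\in\Lambda_{M+2}$, the maps $b_\mu,\sigma_\mu,\tilde\sigma_\mu$ are uniformly of order $\beta$ and bounded by $C\jp\cdot^\beta$. Hence, for $r\geq2$,
\begin{equation}\label{eq:lyap}
L_\mu\jp x^r\leq-rc_{M+2}\jp x^{r+q-2}+C_r\jp x^{r+2\beta-2}\leq C_r'\jp x^r,
\end{equation}
where the second inequality uses \eqref{eq:threshold}.

Given any progressive $\mathcal P_\alpha$-valued input in place of $\mu_t$, the truncated equation is an SDE with locally Lipschitz coefficients. By \eqref{eq:lyap}, its solution is global and its moments are bounded on $[0,T]$. The Burkholder--Davis--Gundy inequality then gives, for $t,t'\leq T$,
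\begin{equation}\label{eq:mom}
\E\sup_{t\leq T}\jp{X_t}^r\leq C_r,\qquad\E|X_t-X_{t'}|^r\leq C_r|t-t'|^{r/2},
\end{equation}
with constants independent of the input. In the same way, the truncated particle system is global and satisfies \eqref{eq:mom} uniformly in $N$.

Let $\mathcal L_{\mu,\mu'}$ be the generator of a pair $(x,y)$ driven by the same noises, where $x$ has coefficients $(B_\mu,\Sigma_\mu)$ and $y$ has coefficients $(B_{\mu'},\Sigma_{\mu'})$.

\begin{lem}\label{lem:cost}
For every even integer $n\geq2\alpha$ there are integers $r,r'$ such that $\Psi(x,y)=|x-y|^n(\jp x^r+\jp y^r)$ satisfies, for all $\mu,\mu'\in\mathcal P_\alpha$,
\[
\mathcal L_{\mu,\mu'}\Psi\leq C\Psi+CQ^{r'-nk}\,\Xi(y,\mu,\mu')^n\leq C\Psi+CQ^{r'}\Wa(\mu,\mu')^n .
\]
\end{lem}

\begin{proof}
Write $h=x-y$ and $w=\jp x^r+\jp y^r$, so that $Q^r\leq w\leq2Q^r$. First let $\mu'=\mu$. We bound $\mathcal L_{\mu,\mu}|h|^n$ by Assumption~\ref{A2} and $\mathcal L_{\mu,\mu}w$ by \eqref{eq:lyap}. The covariation of $|h|^n$ and $w$ is at most $C\chi^2|h|^nQ^{r+2\beta-2}$. Altogether,
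\[
\mathcal L_{\mu,\mu}\Psi\leq\chi^2|h|^n\Big[(2nC_{M+2}-rc_{M+2})Q^{r+q-2}+C_{n,r}Q^{r+2\beta-2}\Big].
\]
Choose $r\geq2$ with $rc_{M+2}\geq2nC_{M+2}+1$. By \eqref{eq:threshold}, $\mathcal L_{\mu,\mu}\Psi\leq C\Psi$.

For general $\mu'$, let $v_l\in\R^{2d}$ be the columns of $(\Sigma_\mu(x),\Sigma_\mu(y))$ and $e_l$ those of $(0,\Sigma_{\mu'}(y)-\Sigma_\mu(y))$. Then
\[
(\mathcal L_{\mu,\mu'}-\mathcal L_{\mu,\mu})\Psi=\na_y\Psi\cdot(B_{\mu'}-B_\mu)(y)+\sum_l\Big(\na^2\Psi[v_l,e_l]+\tfrac12\na^2\Psi[e_l,e_l]\Big).
\]
Since $|h|\leq2Q$, we have $|\na\Psi|\leq C|h|^{n-1}Q^r$ and $|\na^2\Psi|\leq C|h|^{n-2}Q^r$. The derivative of $h$ along $v_l$ is at most $CQ^{\beta-1}|h|$, and $|v_l|\leq CQ^\beta$. The product rule therefore gives $|\na^2\Psi[v_l,e_l]|\leq C|h|^{n-1}Q^{r+\beta-1}\Xi$. By Young's inequality, the difference above is at most
\[
C|h|^{n-1}Q^{r+\beta-1}\Xi+C|h|^{n-2}Q^r\Xi^2\leq C\Psi+CQ^{r+n(\beta-1)}\Xi^n .
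\]
Take $r'\geq r+n(\beta-1+k)$ and apply Lemma~\ref{lem:trunc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wp}}

We first solve the truncated equation. For $l\geq1$ let $t_l=\lfloor lt\rfloor/l$. Define $X^l$, one time step after another, as the solution with input $\mu^l_{t_l}$, where $\mu^l_t=\mathcal L(X_t^l|W^0)$. For $l'\geq l$, write $\Psi_t=\Psi(X^l_t,X_t^{l'})$. Since $n\geq\alpha$,
\[
\Wa(\mu^l_{t_l},\mu^{l'}_{t_{l'}})^n\leq C\,\E^1\Big[\Psi_t+|X_t^l-X^l_{t_l}|^n+|X_t^{l'}-X^{l'}_{t_{l'}}|^n\Big].
\]
Let $\zeta$ be the first time at which $m_{r'}(\mu_t^l)+m_{r'}(\mu_t^{l'})\geq L$. It is common, and $\PP(\zeta\leq T)\leq C/L$ by \eqref{eq:mom}. We apply Itô's formula and Lemma~\ref{lem:cost}, and integrate over $\Omega^1$ first. Before $\zeta$ we have $\E^1Q^{r'}\leq L$, so
\begin{equation}\label{eq:gronwall}
\E\Psi_{t\wedge\zeta}\leq C_L\int_0^t\E\Psi_{t'\wedge\zeta}\,\dd t'+C_Ll^{-n/2}.
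\end{equation}
Gronwall's lemma, and the Cauchy--Schwarz inequality on $\{\zeta\leq T\}$, yield
\[
\sup_{t\leq T}\E|X^l_t-X_t^{l'}|^n\leq C_Ll^{-n/2}+CL^{-1/2}.
\]
Letting $l\to\infty$ and then $L\to\infty$ shows that $(X^l)$ is Cauchy for this norm. By Lemma~\ref{lem:trunc} and \eqref{eq:mom}, the coefficients converge in $L^2(\dd t\otimes\PP)$. So $X^l$ converges, uniformly on $[0,T]$ in $L^2$, to a strong solution $X^{(M)}$ of the truncated equation.

Let $X'$ be another solution of the truncated equation up to a common stopping time. It satisfies \eqref{eq:mom}, which holds for any input. The proof of \eqref{eq:gronwall} then applies to the pair $(X',X^{(M)})$ up to that time, without the last term. Letting $L\to\infty$ gives $X'=X^{(M)}$ up to that time.

Consequently the solutions are consistent in $T$, and for $M'>M$ the processes $X^{(M)}$ and $X^{(M')}$ agree until $\Theta$ reaches $M$. This defines $\tau_M$, $\tau$ and $X$, and proves (i). A solution $X'$ of \eqref{eq:SMD} up to $\zeta$ solves the truncated equation until $\Theta(\mu'_t)$ reaches $M$, so it agrees with $X$ until then. Since $\Theta(\mu_t')$ is continuous and finite on $[0,\zeta]$, we have $\zeta<\tau_M$ for large $M$. This proves (ii). \qed

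\subsection{Proof of Theorem~\ref{thm:poc}}

Choose $M$ with $\PP(\tau_M<T<\tau)\leq\varepsilon/2$. In this proof, $X^i$, $\bar X^i$, $\pi^N$ and $\mu$ refer to the truncated equations, and $\bar\pi^N$ is the empirical measure of $\bar X^1,\dots,\bar X^N$. By \eqref{eq:mom}, we can choose $L_i>m_i(\mu_0)$ such that $\sum_{i\geq1}\PP(\sup_{t\leq T}m_i(\mu_t)\geq L_i)\leq\varepsilon/2$. Set
\[
\rho=T\wedge\tau_M\wedge\inf\{t:\ m_i(\mu_t)\geq L_i\text{ for some }i\}.
\]
Then $\PP(\rho<T<\tau)\leq\varepsilon$. Fix an even $n\geq2\alpha$, take $\Psi$ and $r'$ from Lemma~\ref{lem:cost}, and let
\[
\rho'=\rho\wedge\inf\{t:\ m_{r'}(\pi_t^N)+m_{r'}(\bar\pi_t^N)\geq2L_{r'}+2\}.
\]
Write $\Psi_i$ and $Q_i$ for $\Psi$ and $Q$ at $(X^i_t,\bar X^i_t)$, and $\bar\Psi=\frac1N\sum_i\Psi_i$. The sampling error is
\[
\Xi_i=\Xi(\bar X_t^i,\bar\pi_t^N,\mu_t),\qquad\eta_N=N^{-1/2}+\Big(\E\int_0^TQ_1^{r'}\Xi_1^n\,\dd t\Big)^{1/n}.
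\]

\emph{Sampling.} Given $W^0$, the $\bar X^i$ are independent and identically distributed. The law of large numbers on path space gives $\sup_{t\leq T}\Wa(\bar\pi^N_t,\mu_t)\to0$ almost surely. Hence $\eta_N\to0$, by Lemma~\ref{lem:trunc} and \eqref{eq:mom}.

Under Assumption~\ref{A3}, apply the Marcinkiewicz--Zygmund inequality to $(K'(\bar X_t^1,\bar X_t^i))_{i\geq2}$, conditionally on $(W^0,\bar X^1)$. The term $i=1$ contributes $O(1/N)$. We get $\|\Xi_1\|_{L^{2n}}\leq CN^{-1/2}$, and thus $\eta_N\leq CN^{-1/2}$.

For $\varphi$ of finite order, the same inequality and \eqref{eq:mom} show that $\xi_t=\sqrt N(\bar\pi^N_t-\mu_t)(\varphi)$ satisfies $\E|\xi_0|^n\leq C$ and $\E|\xi_t-\xi_{t'}|^n\leq C|t-t'|^{n/2}$. By Kolmogorov's criterion,
\begin{equation}\label{eq:lln}
\Big\|\sup_{t\leq T}|(\bar\pi_t^N-\mu_t)(\varphi)|\Big\|_{L^n}\leq CN^{-1/2}.
\end{equation}

\emph{Coupling.} We have $\Wa(\pi^N,\bar\pi^N)^n\leq\bar\Psi$. By Lemmas~\ref{lem:trunc} and~\ref{lem:cost}, the drift of $\Psi_i$ is at most
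\[
d_i=C\big(\Psi_i+Q_i^{r'}\bar\Psi+Q_i^{r'}\Xi_i^n\big).
\]
Before $\rho'$, we have $\frac1N\sum_iQ_i^{r'}\leq2L_{r'}+2$. Gronwall's lemma gives $\E\bar\Psi_{t\wedge\rho'}\leq C\eta_N^n$. Since $\rho'$ is symmetric in the particles, it follows that $\E\int_0^{\rho'}d_1\,\dd t\leq C\eta_N^n$. Stopping when $|X^1-\bar X^1|$ reaches $u$, we obtain
\[
\PP\Big(\sup_{t\leq\rho'}|X^1_t-\bar X_t^1|\geq u\Big)\leq C(\eta_N/u)^n\qquad\text{for all }u>0 .
\]
So this supremum has $L^{n/2}$ norm at most $C\eta_N$. As $n/2\geq\alpha$, the same holds for $\sup_{t\leq\rho'}\Wa(\pi^N_t,\bar\pi^N_t)$. With Hölder's inequality, \eqref{eq:mom} and \eqref{eq:lln}, we get
\begin{equation}\label{eq:obs}
\Big\|\sup_{t\leq\rho'}|(\pi_t^N-\mu_t)(\varphi)|\Big\|_{L^{n/4}}\leq C\eta_N .
\end{equation}

\emph{Removing the truncation.} If $\rho'<\rho$, then at time $\rho'$ one of $m_{r'}(\pi^N)$ and $m_{r'}(\bar\pi^N)$ is at least $m_{r'}(\mu)+1$. By \eqref{eq:lln} and \eqref{eq:obs}, this has probability at most $C\eta_N^{n/4}$. The same bound holds for the event $\sup_{t\leq\rho'}|(\pi^N_t-\mu_t)(g)|\geq\delta_M$.

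Outside these two events, \eqref{eq:gap} shows that $\pi^N_t\in\Lambda_{M+1}$ on $[0,\rho]$. There the truncated and the original particle systems agree on $[0,\rho]$, and $\tau^N>\rho$. Hence
\[
\PP(\tau^N\leq\rho)+\E\big[\mathbf 1_{\tau^N>\rho}(1\wedge\mathcal E_N)^{n/4}\big]\leq C\eta_N^{n/4}.
\]
Since $n$ is arbitrarily large and $\rho$ does not depend on $n$, this proves (ii). Part (i) follows from $\eta_N\to0$ and the two Wasserstein estimates above, because $\PP(\rho<T<\tau)$ can be made arbitrarily small. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

(i) Let $f_1,\dots,f_p$ be a basis of the homogeneous harmonic polynomials of degree $m$, orthonormal on the sphere. By rotation invariance, we can rescale it so that $|f(x)|^2=|x|^{2m}$. Euler's identity and $\Delta|f|^2=2|\na f|^2$ give
\[
|\na f^Tx|^2=m^2|x|^{2m},\qquad|\na f|^2=m(2m+d-2)|x|^{2m-2}.
\]
For $v(x)=|x|^{-\theta}$ with $\theta=1/(2m)$, it follows that
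\[
\tfrac12\na f\na f^T:\na^2v=\tfrac{\theta m}2(\theta m-d+2)|x|^{2m-4-\theta}\leq-\tfrac18|x|^{2m-4-\theta}.
\]
The matrix $G(\mu_0)$ is invertible. Take $s=\gamma G(\mu_0)$, so that $S_{\mu_0}=\gamma I_p$.

Suppose that there is a solution up to $\zeta$ with $\E\zeta>0$. By continuity we can decrease $\zeta$, keeping $\E\zeta>0$, so that $\zeta\leq1$ and, on $[0,\zeta]$, $A_{\mu_t}$ is bounded and $S_{\mu_t}/\gamma$ is as close to $I_p$ as we wish. Since $q\leq2m-2$, we get for $|x|\geq1$
\[
L_{\mu_t}v(x)\leq\Big(C-\frac{\gamma^2}{16}\Big)|x|^{2m-4-\theta}+C_\gamma|x|^{m-2-\theta},
\]
where $C$ depends only on $d,m,q,D$. Fix $\gamma$ with $\gamma^2>16C$. As $m\geq3$, we have $L_{\mu_t}v\leq-1$ outside a ball of some radius $r_0$.

Let $\zeta'$ be the hitting time of this ball. Conditionally on $|X_0|>r$, where $r>r_0$, Itô's formula shows that $v(X_{\zeta\wedge\zeta'})+\zeta\wedge\zeta'$ has expectation at most $r^{-\theta}$. Now $\zeta\leq\zeta\wedge\zeta'+\mathbf 1_{\zeta'<\zeta}$, and $\zeta$ is independent of $X_0$. Therefore $\E\zeta\leq(1+r_0^\theta)r^{-\theta}$. Letting $r\to\infty$ gives a contradiction.

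\medskip
(ii) We adapt an idea of Scheutzow \cite{Sch}. Let $d=3$, $f(x)=x_3$, $a=0$, $s=1$, $\tilde\sigma=0$ and $X_0=(0,\xi,0)$ with $\xi$ standard Gaussian. For $\epsilon\in\{0,1\}$ set
\[
\tilde b_\mu(x)=\big(1\wedge[\mu(x_1)_+e^{3x_2^2}],0,0\big)-\epsilon(x_1^3,x_2^3,x_3^3).
\]
This drift is locally Lipschitz. It is bounded if $\epsilon=0$ and coercive of order $4$ if $\epsilon=1$. The third coordinate decouples, and the second is $\xi_t=\xi(1+2\epsilon t\xi^2)^{-1/2}$. For a function $u\geq0$, let $\mathcal Tu(t)=\E Y_t$, where
\[
\dot Y_t=1\wedge[u(t)e^{3\xi_t^2}]-\epsilon Y_t^3,\qquad Y_0=0 .
\]
Each fixed point of $\mathcal T$ gives a solution, and $0$ is one of them. The map $\mathcal T$ preserves the order, and $0\leq Y_t\leq t$. Let $u_0(t)=e^{-1/t}$. Since $\xi^2\geq1/t$ implies $3\xi_t^2\geq1/t$, we have for small $t$
\[
\mathcal Tu_0(t)\geq e^{-1}\int_0^t\PP(\xi^2\geq1/t')\,\dd t'\geq u_0(t).
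\]
On a small interval, the iterates $\mathcal T^lu_0$ therefore increase to a nonzero fixed point. \qed

\section{Controlling explosion: the corrected dynamics}\label{sec:explosion}

We work under Assumptions~\ref{A1} and~\ref{A4}, with the coefficients \eqref{eq:gran}. Set
\[
j=3\beta+q-1,\qquad V=\jp\cdot^j,\qquad\nu_\lambda(\dd x)\propto e^{\lambda\cdot f(x)-V(x)}\dd x,\qquad\nu=\nu_0 .
\]
Let $H(\cdot|\cdot)$ and $I(\cdot|\cdot)$ be the relative entropy and the relative Fisher information, and write $H(\mu)=H(\mu|\nu)$. With $\lambda_\mu$ and $u_\mu$ from \eqref{eq:u}, and an arbitrary threshold $R_0>0$, define
\[
R(\mu)=\tr G(\mu)^{-1}+m_j(\mu),\qquad\kappa(\mu)=\big(e^{R(\mu)}-e^{R_0}\big)_+^2\,e^{|\lambda_\mu|^3}.
\]
The \emph{corrected SMD} is
\begin{equation}\label{eq:corr}
\dd X_t=\big(\tilde b_{\mu_t}+b_{\mu_t}+\kappa(\mu_t)u_{\mu_t}\big)(X_t)\dd t+\sqrt{2(D+\kappa(\mu_t))}\,\dd W_t+\sigma_{\mu_t}(X_t)\dd W_t^0 .
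\end{equation}
It coincides with the SMD until $R(\mu_t)$ reaches $R_0$. By \eqref{eq:vertical}, the correction never contributes to $\dd Z_t$. The speed $\kappa$ is chosen to keep the proof short, and we make no claim about its numerical efficiency.

We append $V$, $\na f^T\na V$, $\Delta f$ and $\na f^T\na U$ to $g$. We take $\alpha\geq j+\beta$ so large that $g$ and $\na^2\Phi$ are of order $\alpha$.

\begin{assu}\label{A5}
We have $H(\mu_0)<\infty$, and for every $\theta\neq0$ the set $\{x:\na f(x)\theta=0\}$ has Lebesgue measure zero.
\end{assu}

The second condition holds if $f$ is real analytic and $1,f_1,\dots,f_p$ are linearly independent.

\begin{thm}[Optimal lifetime]\label{thm:life}
Under Assumptions~\ref{A1}, \ref{A4} and~\ref{A5}, all the conclusions of Theorems~\ref{thm:wp} and~\ref{thm:poc} hold for \eqref{eq:corr}. Moreover:
\begin{enumerate}
\item[(i)] Almost surely on $\{\tau<\infty\}$, $Z_t=\mu_t(f)$ leaves every compact subset of $\mathcal O\cap\mathcal U$ before time $\tau$.
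\item[(ii)] If $\mathcal U=\R^p$ and $a,s$ have compact support in $\mathcal O$, then $\tau=\infty$ almost surely.
\item[(iii)] Let $\Phi=0$ and $D=0$, and add $G(\mu)^{-1}\mu(\na f^T\na U)$ to $A_\mu$. Then the same conclusions and (i) still hold, $Z$ solves \eqref{eq:Z} exactly, and $\tau$ is the lifetime of the maximal solution of \eqref{eq:Z} in $\mathcal O\cap\mathcal U$.
\end{enumerate}
\end{thm}

In (iii), the added term cancels the action of the confinement on the moments. One can take $U=\jp\cdot^{2\beta+2}$, or $U=0$ if $\beta=1$. Thus every diffusion \eqref{eq:Z} in $\mathcal O$ is, for its whole life, the moment process of a well-posed conditional McKean--Vlasov equation. By \eqref{eq:inO}, no $\Lambda$-valued process can follow it for longer.

\subsection{Two entropy estimates}

Let $L_\mu$ still denote the uncorrected generator, and let $\sigma^l_\mu$ be the columns of $\sigma_\mu$. Set
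\[
P(\mu)=\mu\Big(L_\mu V-\dv(\tilde b_\mu+b_\mu)+\tfrac12\sum_l\tr\big[(\na\sigma_\mu^l)^2\big]\Big).
\]

\begin{lem}\label{lem:entropy}
For every bounded common stopping time $\zeta\leq\tau_M$, with the convention $0\cdot\infty=0$,
\[
\E H(\mu_\zeta)+\E\int_0^\zeta\kappa(\mu_t)\,I(\mu_t|\nu_{\lambda_{\mu_t}})\,\dd t\leq H(\mu_0)+\E\int_0^\zeta P(\mu_t)\,\dd t .
\]
\end{lem}

\begin{lem}\label{lem:lsi}
The function $H^*(z)=\sup_\lambda\{\lambda\cdot z-\log\nu(e^{\lambda\cdot f})\}$ is finite and continuous on $\mathcal O$, and every $z\in\mathcal O$ equals $\nu_\lambda(f)$ for some $\lambda$. For all $\mu\in\Lambda$ and $\lambda\in\R^p$,
\[
I(\mu|\nu_\lambda)\geq e^{-C(1+|\lambda|^2)}\big(H(\mu)-H^*(\mu(f))\big).
\]
\end{lem}

The proofs are in Appendices~\ref{app:entropy} and~\ref{app:lsi}.

\subsection{Proof of Theorem~\ref{thm:life}}

The quantities $\lambda_\mu$, $\sqrt\kappa$ and $\sqrt{D+\kappa}$ are locally Lipschitz functions of $\mu(g)$. The field $-\kappa\na V$ contributes non-positive terms to the first two conditions of Assumption~\ref{A2}, and $\kappa\na f\lambda_\mu$ has the same form as $b_\mu$. So the new coefficients satisfy Assumptions~\ref{A2} and~\ref{A3}, also in case (iii), and Theorems~\ref{thm:wp} and~\ref{thm:poc} apply.

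For (i), fix a compact set $\mathcal K\subset\mathcal O\cap\mathcal U$ containing $Z_0$. For (ii), let $\mathcal K$ be the union of the supports of $a$ and $s$.

\medskip
\emph{Step 1: the entropy controls $R$.} The entropy inequality gives
\begin{equation}\label{eq:mj}
m_j(\mu)\leq2H(\mu)+2\log\nu(e^{V/2}).
\end{equation}
A sublevel set of $H$ is weakly compact. The map $G$ is weakly continuous on it, by \eqref{eq:mj} and $2\beta<j$. It is positive definite there, by Assumption~\ref{A5}. So $R$ is bounded on each sublevel set of $H$, which means that
\begin{equation}\label{eq:hL}
h(L):=\inf\{H(\mu):R(\mu)\geq L\}\longrightarrow\infty\qquad\text{as }L\to\infty .
\end{equation}

\emph{Step 2: the entropy production is polynomial in $R$.} Let $\mu$ have all moments, with $\mu(f)\in\mathcal K$. Then $|S_\mu|\leq CR$. Since $j\geq3\beta-1$ and $j\geq\beta+q-1$, we also have $|A_\mu|\leq CR^4$, including in case (iii). Using $m_rm_{r'}\leq m_{r+r'}$ for the interaction term, we get for $r\in\{j,\alpha\}$
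\[
\mu(L_\mu\jp\cdot^r)\leq-c\,m_{r+q-2}+Cm_{r+\ell}+CR^4m_{r+2\beta-2}.
\]
The other terms of $P$ are at most $C(m_{q-2}+m_\ell)+CR^4m_{2\beta-2}$. Each of $\ell$ and $2\beta-2$ is zero or less than $q-2$. By Young's inequality there is thus an exponent $k'$ such that
\begin{equation}\label{eq:prod}
P(\mu)\leq CR^{k'}m_j,\qquad\mu(L_\mu\jp\cdot^\alpha)\leq CR^{k'}m_\alpha .
\end{equation}
In case (ii), if $\mu(f)\notin\mathcal K$, then $S_\mu$ and $A_\mu$ vanish and \eqref{eq:prod} holds without the factors $R^{k'}$.

\medskip
\emph{Step 3: the dissipation dominates.} We claim that
\begin{equation}\label{eq:balance}
P(\mu)-\kappa(\mu)I(\mu|\nu_{\lambda_\mu})\leq Cm_j(\mu)
\end{equation}
when $\mu(f)\in\mathcal K$. If $H(\mu)\leq1+\sup_{\mathcal K}H^*$, then $R$ is bounded by Step 1, and \eqref{eq:prod} suffices. Otherwise Lemma~\ref{lem:lsi} gives
\[
\kappa I\geq(e^R-e^{R_0})_+^2\,e^{|\lambda_\mu|^3-C(1+|\lambda_\mu|^2)}\geq c\,(e^R-e^{R_0})_+^2,
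\]
while $P\leq CR^{k'+1}$, so $P-\kappa I$ is bounded above. This proves the claim. In case (ii), \eqref{eq:balance} also holds when $\mu(f)\notin\mathcal K$, by the end of Step 2.

Let $\zeta_1$ be the first time before $\tau$ at which $Z_t\notin\mathcal K$, with $\inf\emptyset=\infty$. In case (ii), let $\zeta_1=\infty$ instead. For $L>R(\mu_0)$, let $\zeta_2$ be the first time at which $R(\mu_t)\geq L$. Set $\zeta=T\wedge\tau_M\wedge\zeta_1\wedge\zeta_2$. By Lemma~\ref{lem:entropy} and \eqref{eq:balance},
\[
\E H(\mu_{t\wedge\zeta})\leq H(\mu_0)+C\int_0^t\E m_j(\mu_{t'\wedge\zeta})\,\dd t' .
\]
With \eqref{eq:mj}, Gronwall's lemma bounds $\E m_j(\mu_{t\wedge\zeta})$, and hence $\E H(\mu_\zeta)$, independently of $L$ and $M$. Therefore
\begin{equation}\label{eq:z2}
\PP(\zeta=\zeta_2)\leq C/h(L).
\end{equation}

\emph{Step 4: the moment of order $\alpha$.} Suppose that $R(\mu)\leq L$. Then $|\lambda_\mu|\leq C_Lm_{j+\beta-1}$. The correction adds to the drift of $m_\alpha$ the quantity
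\[
\kappa\,\mu\big(u_\mu\cdot\na\jp\cdot^\alpha+\Delta\jp\cdot^\alpha\big)\leq\kappa\big(-c\,m_{\alpha+j-2}+C_Lm_{j+\beta-1}m_{\alpha+\beta-1}\big).
\]
Interpolating between $m_j\leq L$ and $m_{\alpha+j-2}$ gives
\[
m_{j+\beta-1}m_{\alpha+\beta-1}\leq C_Lm_{\alpha+j-2}^\theta,\qquad\theta=\frac{\alpha+2\beta-2-j}{\alpha-2}<1 .
\]
So the added drift is non-positive unless $m_{\alpha+j-2}\leq C_L$, and in that case $\lambda_\mu$ and $\kappa$ are bounded. It is thus always at most $C_L$. By \eqref{eq:ito}, \eqref{eq:prod} and Gronwall's lemma, $\E m_\alpha(\mu_\zeta)\leq C_L$ independently of $M$. On $\{\zeta=\tau_M\}$ we have $m_\alpha(\mu_\zeta)\geq M-C_L$. Hence $\PP(\zeta=\tau_M)\to0$ as $M\to\infty$.

\medskip
\emph{Conclusion.} On the event $\{\tau\leq T,\ \zeta_1=\infty\}$, the time $\zeta$ equals $\tau_M$ or $\zeta_2$. Let $M\to\infty$ and then $L\to\infty$. By Step 4, \eqref{eq:z2} and \eqref{eq:hL}, this event is negligible. This proves (ii), and (i) follows by exhausting $\mathcal O\cap\mathcal U$ with countably many compact sets.

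In case (iii), \eqref{eq:ito} and \eqref{eq:vertical} show that $Z$ solves \eqref{eq:Z} on $[0,\tau)$. It stays in $\mathcal O\cap\mathcal U$ by \eqref{eq:inO}, so $\tau$ is at most the lifetime of \eqref{eq:Z} in this set. By (i), it cannot be smaller. \qed

\section{Two explicit examples}\label{sec:examples}

Both examples concern the uncorrected equation \eqref{eq:SMD}, with $\beta=1$ and $\alpha=2$.

\subsection{Explosion without any constraint on the moment}

The first example shows that Theorem~\ref{thm:life} is false without the correction.

\begin{prop}\label{prop:saddle}
Let $d=2$, $f(x)=(x_1^2-x_2^2)/2$, $a=0$, $s=1$ and $\tilde b=\tilde\sigma=0$, so that $\mathcal O=\mathcal U=\R$. For every initial law, $\tau<\infty$ almost surely.
\end{prop}

\begin{proof}
Here $Z_t=Z_0+W_t^0$, which we use as a definition for all $t\geq0$. We have $\dd X_t=\na f(X_t)\dd\theta_t$ for a common semimartingale $\theta$ with $\dd[\theta]_t=G(\mu_t)^{-2}\dd t$. The two coordinates of $X_0$ are thus multiplied by $\exp(\pm\theta_t-[\theta]_t/2)$. Let $r_t=(\mu_t(x_1^2)\mu_t(x_2^2))^{1/2}$. Then $G(\mu_t)^2=4(Z_t^2+r_t^2)$ and
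\[
r_t=r_0\exp\Big(-\int_0^t\frac{\dd t'}{4(Z_{t'}^2+r_{t'}^2)}\Big).
\]
Let $T_0$ be the first zero of $Z$ and let $\bar r_0=1+r_0$. Inductively, let $T_{i+1}$ be the first zero of $Z$ after $T_i+\bar r_i^2$, and set
\[
S_i=\bar r_i^{-1}\sup_{[T_i,T_i+\bar r_i^2]}|Z|,\qquad\bar r_{i+1}=\bar r_i\exp\Big(-\frac1{4(1+S_i^2)}\Big).
\]
Since $r$ is non-increasing, induction gives $r_{T_i}\leq\bar r_i$ whenever $T_i<\tau$.

Write $T_{i+1}-T_i=\bar r_i^2\xi_i$. By the strong Markov property and scaling, the pairs $(S_i,\xi_i)$ are independent and identically distributed, with $\PP(\xi_i>t)\leq Ct^{-1/2}$. Almost surely, $\bar r_i$ decays exponentially and $\xi_i\leq i^3$ for large $i$. Hence $T_\infty=\lim_iT_i$ is finite. If $T_\infty<\tau$, then $G(\mu_{T_\infty})=\lim_i2r_{T_i}=0$, which is impossible.
\end{proof}

\subsection{The double well with a control on the mean and the variance}

Let $d=1$, $U(x)=x^4/4-x^2/2$, $\Phi(x)=x^2/2$, $D\geq0$ and $f(x)=(x,x^2)$. On $\mathcal U=\{z_2>z_1^2\}$, take the control of \cite[Section~6.2]{GM}, with an intensity $\gamma>0$ and a Bessel dimension $\delta$:
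\[
a(z)=\gamma^2\begin{pmatrix}0\\1+\frac{\delta-1}{2(z_2-z_1^2)}\end{pmatrix},\qquad s(z)=\gamma\begin{pmatrix}1&0\\2z_1&1\end{pmatrix}.
\]

\begin{thm}\label{thm:dw}
We have $\tau=\infty$ almost surely if and only if $\delta\geq2$.
\end{thm}

\begin{proof}
In this proof, $m$ and $v$ are the mean and the variance of $\mu_t$. Let $Y=X-m$, $c_k=\E^1Y^k$ and $F=X^3-m^3=Y^3+3mY^2+3m^2Y$. Computing $b_\mu$ and $\sigma_\mu$ gives, on $[0,\tau)$,
\[
\dd Y=-(F-\E^1F)\dd t+\sqrt{2D}\,\dd W+Y\dd\theta,\qquad\dd\theta=\gamma^2\frac{\delta-3/2}{4v^2}\dd t+\frac\gamma{2v}\dd W^{0,2},
\]
together with
\begin{equation}\label{eq:mv}
\begin{aligned}
\dd m&=(m-m^3-3mv-c_3)\dd t+\gamma\,\dd W^{0,1},\\
\dd v&=\gamma^2\frac{\delta-1}{2v}\dd t+\big(2D-2\E^1[YF]\big)\dd t+\gamma\,\dd W^{0,2}.
\end{aligned}
\end{equation}
This system is not closed, so we must control $c_3$ and $c_4$.

\emph{The mean and the variance stay bounded.} We have $YF=Y^4/4+3Y^2(Y/2+m)^2$, so $\E^1[YF]\geq c_4/4$. Also $2|mc_3|\leq m^2+c_3^2\leq m^2+vc_4$. In the drift of $m^2+v^2$, the two terms $\pm vc_4$ cancel, and this drift is at most $\gamma^2(1+\delta)+3m^2+4Dv$. Hence $m^2+v^2$ is almost surely bounded on $[0,\tau\wedge T)$ for every $T$.

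\emph{The kurtosis stays bounded.} The terms in $\theta$ contribute $k(\dd\theta-\dd[\theta]/2)$ to $\dd\log c_k$ for $k=2,4$. They therefore cancel in $\dd\log w$, where $w=c_4/v^2$. Let $\Pi$ be the projection in $L^2(\Omega^1)$ onto the orthogonal complement of $1$ and $Y$. Then
\begin{align*}
\frac{\dd}{\dd t}\log w&=-\frac4{c_4}\Big(\E^1[Y^3F]-c_3\E^1F-\frac{c_4}v\E^1[YF]\Big)+\frac{12Dv}{c_4}-\frac{4D}v\\
&=-\frac4{c_4}\E^1\big[\Pi Y^3\,\Pi F\big]+\frac{4D}v\Big(\frac3w-1\Big).
\end{align*}
Since $\Pi F=\Pi Y^3+3m\Pi Y^2$, we have $\E^1[\Pi Y^3\,\Pi F]\geq-\frac94m^2\E^1[(\Pi Y^2)^2]\geq-\frac94m^2c_4$. So $\frac{\dd}{\dd t}\log w\leq9m^2$ whenever $w\geq3$, and
\[
w_t\leq(3\vee w_0)\exp\Big(9\int_0^tm^2\,\dd t'\Big).
\]

\emph{Comparison with a Bessel process.} Let $\zeta$ be the minimum of $T$ and the first time at which $m^2+v^2\geq L$. On $[0,\tau\wedge\zeta)$, the moments $c_3$ and $c_4$ are bounded by a deterministic constant. So are all the drifts in \eqref{eq:mv} except the singular one. By Girsanov's theorem, under an equivalent probability, $(m/\gamma,v/\gamma)$ agrees on $[0,\tau\wedge\zeta)$ with a Brownian motion and an independent Bessel process of dimension $\delta$.

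If $\delta\geq2$, the Bessel process does not hit zero. Since $\det G=4v$, the function $\Theta(\mu_t)$ is then bounded on $[0,\tau\wedge\zeta)$, so $\zeta<\tau$. Letting $L\to\infty$ and then $T\to\infty$ gives $\tau=\infty$.

If $\delta<2$, take $T$ and $L$ large. With positive probability, the Bessel process hits zero before time $T$ and before the rescaled pair reaches the level $L$. On this event $\tau\leq T$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

The set $\Lambda_{M+3}$ is bounded in $\mathcal P_\alpha$. On it, $\chi$, $S_\mu$ and $A_\mu$ are bounded Lipschitz functions of $\mu(g)$, and $\mu(g)$ is $\Wa$-Lipschitz. The growth bound follows from the last condition of Assumption~\ref{A2}, with $y=0$ and $\mu'=\mu_0$. Take $K'(y,z)=(K(y,z),\jp y^kg(z))$. If $\mu,\mu'\in\Lambda_{M+3}$, the other two bounds follow from the product rule.

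Otherwise, say that $\mu'\notin\Lambda_{M+3}$. If $\mu\notin\Lambda_{M+2}$, all the coefficients vanish. If $\mu\in\Lambda_{M+2}$, then $\Wa(\mu,\mu')$ and $|\mu(g)-\mu'(g)|$ are at least $\delta_{M+2}$ by \eqref{eq:gap}, and the growth bound suffices. \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

We combine a change of variables along trajectories with Jensen's inequality, in the spirit of Jarzynski's identity \cite{Ja}. This avoids any regularity theory for the density of $\mu_t$.

We use the following result of Kunita \cite[Section~4.7]{Ku}. Suppose that the coefficients of an Itô equation are predictable and have locally Lipschitz first derivatives in $x$, with local bounds uniform in $(t,\omega)$. Then the maximal solutions form a flow of local diffeomorphisms: at each time, the solution map is a $\mathcal C^1$ diffeomorphism from the open set of initial points which have not exploded onto its image.

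We regard $(\mu_t)$ as a fixed functional of $W^0$. Let $B_t$ be the drift in \eqref{eq:corr} and $D_t=D+\kappa(\mu_t)$, which is bounded on $[0,\zeta]$. Let $(h_t)$ be a common predictable process with values in a finite subset of $\mathcal C_c^\infty(\R^d,\R^d)$. Set
\[
\Gamma=\exp\Big(\int_0^\zeta\sqrt{2D_t}\,h_t(X_t)\cdot\dd W_t-\int_0^\zeta D_t|h_t(X_t)|^2\dd t\Big),\qquad
\tilde W=W-\int_0^{\cdot\wedge\zeta}\sqrt{2D_t}\,h_t(X_t)\dd t .
\]
Under $\Gamma\cdot\PP$, the triple $(X_0,W^0,\tilde W)$ has the law that $(X_0,W^0,W)$ has under $\PP$. On $[0,\zeta]$,
\[
\dd X_t=(B_t+2D_th_t)(X_t)\dd t+\sqrt{2D_t}\,\dd\tilde W_t+\sigma_{\mu_t}(X_t)\dd W_t^0 .
\]
So $X_\zeta=\phi(X_0)$, where $\phi$ is an injective $\mathcal C^1$ map determined by $(W^0,\tilde W)$. By Itô's formula for the determinant of the linearized equation, its Jacobian $\mathcal J$ at $X_0$ satisfies
\[
\log\mathcal J=\int_0^\zeta\Big(\dv B_t+2D_t\dv h_t-\tfrac12\sum_l\tr[(\na\sigma^l_{\mu_t})^2]\Big)(X_t)\dd t+\sum_l\int_0^\zeta\dv\sigma^l_{\mu_t}(X_t)\dd W_t^{0,l}.
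\]

Identify $\mu_0$ and $\nu$ with their densities. Let $F(W^0,x)$ be bounded and measurable, with $\E\,\nu(e^{F(W^0,\cdot)})=1$. Under $\Gamma\cdot\PP$, we integrate over $X_0$ first and change variables. This gives
\[
\E\Big[\Gamma\,e^{F(W^0,X_\zeta)}\,\frac{\nu(X_\zeta)\,\mathcal J}{\mu_0(X_0)}\Big]\leq1 .
\]
The logarithm of each factor is integrable, by Theorem~\ref{thm:wp} and $H(\mu_0)<\infty$. Jensen's inequality yields
\[
\E F(W^0,X_\zeta)\leq H(\mu_0)+\E[V(X_\zeta)-V(X_0)]-\E\log\mathcal J-\E\log\Gamma .
\]
By the Donsker--Varadhan formula on $\Omega^0\times\R^d$, the supremum of the left side over $F$ is $\E H(\mu_\zeta)$. Writing $u=u_{\mu_t}$, we obtain
\begin{multline*}
\E H(\mu_\zeta)+\E\int_0^\zeta D_t\,\mu_t(2\dv h_t-|h_t|^2)\,\dd t\\
\leq H(\mu_0)+\E\int_0^\zeta\Big(P(\mu_t)+\kappa(\mu_t)\,\mu_t(u\cdot\na V+\Delta V-\dv u)\Big)\dd t .
\end{multline*}

The Fisher information $I(\mu)=\int|\na\mu|^2/\mu\in[0,\infty]$ equals $\sup_i\mu(2\dv h^i-|h^i|^2)$, for a dense sequence $(h^i)$ in $\mathcal C_c^\infty$ with $h^1=0$. Take for $h_t$ the first maximizer among $h^1,\dots,h^n$, and let $n\to\infty$. By monotone convergence, the integrand on the left becomes $D_tI(\mu_t)$, which is at least $\kappa(\mu_t)I(\mu_t)$.

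Finally, $u+\na V=\na f\lambda_\mu$, so \eqref{eq:vertical} gives $\mu(\dv u+\Delta V+u\cdot(u+\na V))=0$. Therefore
\[
I(\mu)-\mu(u\cdot\na V+\Delta V-\dv u)=I(\mu)+\mu(2\dv u+|u|^2)=I(\mu|\nu_{\lambda_\mu}).
\]
The last equality is an integration by parts, since $u=\na\log\nu_{\lambda_\mu}$ and $\mu$ has all moments. \qed

\subsection{Proof of Lemma~\ref{lem:lsi}}\label{app:lsi}

The convex function $\lambda\mapsto\log\nu(e^{\lambda\cdot(f-z)})$ is finite, since $j>\beta+1$. If $z\in\mathcal O$, then $\nu(\theta\cdot(f-z)>0)>0$ for every $\theta\neq0$. The function then tends to infinity along every ray, so it has a minimizer $\lambda$, at which $\nu_\lambda(f)=z$. Thus $H^*$ is finite on $\mathcal O$, and it is continuous there by convexity.

Let $\vartheta$ be a smooth cut-off, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For $L\geq1$ and $\vartheta_L=\vartheta(\cdot/L)$,
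\[
\big|\na^2[(1-\vartheta_L)f](x)\big|\leq C_1\jp x^{\beta-1}\mathbf 1_{|x|\geq L}.
\]
Take $L^{\beta+1}=1+C_1|\lambda|$. Then the Hessian of $(1-\vartheta_L)\lambda\cdot f$ has norm at most $\jp x^{2\beta}\leq\jp x^{j-2}$. Since $\na^2V\geq j\jp x^{j-2}I_d$, the potential $V-(1-\vartheta_L)\lambda\cdot f$ has Hessian at least $I_d$. The remainder satisfies $|\vartheta_L\lambda\cdot f|\leq C|\lambda|L^{\beta+1}\leq C(1+|\lambda|^2)$.

By the Bakry--Émery criterion, a potential with Hessian at least $I_d$ gives the inequality $H\leq I/2$. By the Holley--Stroock lemma, a bounded perturbation multiplies the constant by at most the exponential of its oscillation (see \cite[Chapter~5]{BGL} for both). Hence $I(\mu|\nu_\lambda)\geq e^{-C(1+|\lambda|^2)}H(\mu|\nu_\lambda)$. It remains to note that
\[
H(\mu|\nu_\lambda)=H(\mu)-\lambda\cdot\mu(f)+\log\nu(e^{\lambda\cdot f})\geq H(\mu)-H^*(\mu(f)).
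\]
This proves the lemma. \qed

\end{document}
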